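\documentclass[onecolumn,pra,nofootinbib,amsmath,amssymb,aps,11pt]{revtex4-1}
\usepackage[T1]{fontenc}
\usepackage{braket}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{Quantum neuron runtime: a short proof with sharp exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The quantum neuron of Cao, Guerreschi and Aspuru-Guzik approximates a threshold
activation by nested repeat-until-success circuits. Their main theorem bounds
its expected runtime by $O((n/\delta)^{2.075}(1/\epsilon)^{3.15})$ for $n$
inputs, weight resolution $\delta$ and error $\epsilon$. Here we give a short,
self-contained proof for the same circuit, including superposed inputs. The
identity $\cos^4\varphi-\sin^4\varphi=\cos2\varphi$ makes the success
probabilities of the nested levels telescope, so that the single number
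$|\cos2\varphi|$ controls both error and cost. No contraction rates are
estimated and no measurement histories are tracked. The bound improves to
$O((n/\delta)^2\log(1/\epsilon))$, which is sharp for this circuit. The
simulation theorems for feedforward and Hopfield networks follow.
\end{abstract}

\maketitle

A neural network owes its expressive power to a nonlinear activation function,
whereas quantum gates act linearly. Any quantum model of a neuron has to
reconcile the two \cite{Schuld}. Cao, Guerreschi and Aspuru-Guzik \cite{CGA}
did so by storing the input signal in a rotation angle and driving that angle
towards $0$ or $\pi/2$ with $k$ nested repeat-until-success (RUS) circuits
\cite{WK,PS}. Their Theorem~1 states that error $\epsilon$ is reached in
expected runtime
\begin{equation}\label{eq:old}
O\big((n/\delta)^{2.075}(1/\epsilon)^{3.15}\big).
\end{equation}
Their argument splits the range of angles into two regimes and estimates a
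linear convergence rate in each. It then follows the amplitudes of a superposed
input through the possible failures of the circuit, obtaining a cost
$O(14^k)$. The exponents in \eqref{eq:old} combine the base $14$ with the two
rates.

The closest earlier work is that of Wiebe and Kliuchnikov \cite{WK}, who
introduced the nested circuit as the ``composed gearbox''. They found its output
angle $\arctan(\tan^{2^k}\varphi)$ and wrote its mean cost as $2^k$ divided by
a product of success probabilities (Corollary~1 and Theorem~2 there). They
bounded this cost for $\varphi\le\pi/8$, away from the threshold $\pi/4$ near
which a neuron operates. The step-function limit was studied by Wiebe and
Roetteler \cite{WR} and later implemented approximately by Koppe and Wolf
\cite{KW}. Guerreschi \cite{G} analyzed how RUS circuits distort
superpositions. We know of no other proof of \eqref{eq:old}.

Here we observe that the product of success probabilities telescopes. This gives
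the cost exactly, in terms of the same quantity that governs the error.
Superposed inputs need no further calculation, by the standard fact that
measuring a control register commutes with the gates it controls
\cite[Sec.~4.4]{NC}; for one controlled RUS step the resulting mixture formula
appears in \cite[App.~A]{G}. The two formulas of \cite{WK} are rederived along
the way, so the proof relies on no lemma from these papers.

\bigskip
\noindent{\bf Construction and runtime of the quantum neuron}

We use the setting of \cite{CGA}. An input $x\in\{-1,1\}^n$ or $\{0,1\}^n$ is
stored as a basis state $\ket{x}$, and its signal is $\theta=\sum_iw_ix_i+b$.
The weights and bias obey
\begin{equation}\label{eq:wb}
w_i\in\delta\mathbb{Z},\qquad b\in\delta\mathbb{Z}+\delta/2,\qquad
|w_i|\le w_{\max},\qquad |b|\le b_{\max},
\end{equation}
where $w_{\max}$ and $b_{\max}$ are positive constants. The input angle is
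$\varphi=\varphi(x)=\pi/4+\gamma\theta$, with
$\gamma=0.7/(nw_{\max}+b_{\max})$. Since
$\gamma\delta\le2\gamma|\theta|\le1.4<\pi/2$, every input has
$0<\varphi<\pi/2$ and
\begin{equation}\label{eq:margin}
|\cos2\varphi|=\sin(2\gamma|\theta|)\ \ge\ \mu:=\sin(\gamma\delta)=\Theta(\delta/n).
\end{equation}
The ideal output angle is $g(\varphi)=0$ for $\varphi<\pi/4$ and
$g(\varphi)=\pi/2$ otherwise. It is approximated by the iterates
$\varphi_k=q^{\circ k}(\varphi)$ of $q(\varphi)=\arctan(\tan^2\varphi)$.

Write $J=-iY$ and $R(t)=R_y(2t)=\cos t+J\sin t$, so that $J\ket0=\ket1$ and
$J\ket1=-\ket0$. The circuits $C_0^\pm$ are the \emph{input rotations}, which
apply $R(\pm\varphi(x))$ to a target qubit, controlled by $\ket{x}$. The circuit
$C_{k+1}^\pm$ takes one more ancilla in state $\ket0$ and repeats the following
\emph{trial}:
\begin{enumerate}
\item Apply $C_k^+$ to the ancilla, then $\pm J$ to the target controlled by the
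ancilla, then $C_k^-$ to the ancilla.
\item Measure the ancilla. On outcome $0$, stop. On outcome $1$, reset the
ancilla and apply the correction $R(\pm\pi/4)$ to the target.\footnote{The sign
of the correction is dictated by Eq.~\eqref{eq:trial}. It is opposite to the one
quoted in \cite{CGA}, which has no bearing on the cost.}
\end{enumerate}
The neuron with $k$ iterations is $C_k^+$ applied to $\ket0$. As in \cite{CGA},
an input rotation counts as one time step. Counting its $n+1$ gates separately
would multiply the bounds of both papers by $n$.

The proof consists of two estimates, one for the error
(Appendix~\ref{app:error}) and one for the expected number $T_k$ of input
rotations (Appendix~\ref{app:cost}):
\begin{equation}\label{eq:two}
|\varphi_k-g(\varphi)|\le e^{-2^k|\cos2\varphi|},\qquad\qquad
T_k\le\frac{2^k}{|\cos2\varphi|}.
\end{equation}
Appendix~\ref{app:proof} combines them into the following statement.

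\begin{theorem}\label{thm:main}
Let $0<\epsilon\le1/2$, and let $k\ge0$ be the least integer with
$2^k\mu\ge\ln(1/\epsilon)$. On every input $\ket{x}$, the neuron with $k$
iterations prepares $R_y(2q^{\circ k}(\varphi))\ket0$ with
$|q^{\circ k}(\varphi)-g(\varphi)|\le\epsilon$, in expected runtime
\begin{equation}\label{eq:new}
O\big((n/\delta)^2\log(1/\epsilon)\big).
\end{equation}
The same runtime bound holds for any superposition of inputs, with each branch
$\ket{x}$ receiving its own output state.
\end{theorem}

Because $\delta\le2b_{\max}$, the ratio $n/\delta$ is bounded below, so
\eqref{eq:new} implies \eqref{eq:old}. A tolerance above $1/2$ is met by taking
$\epsilon=1/2$. The number of ancillas is
$k=\log_2(n/\delta)+\log_2\ln(1/\epsilon)+O(1)$.

\bigskip
\noindent{\bf Feedforward neural network}

A classical feedforward network with step activation computes layers
${\bf z}^{(i)}=\operatorname{sign}({\bf W}^{(i)}{\bf z}^{(i-1)}+{\bf b}^{(i)})$
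for $i=1,\dots,\ell$. To simulate it in the sense of \cite{CGA}, it suffices to
produce the basis states $\ket{{\bf z}^{(i)}}$ of all the layers. Below,
$0<\epsilon,\nu\le1/2$ and $k$ is as in Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:ff}
Quantum neurons of error $\epsilon$ simulate an $\ell$-layer network of width at
most $n$ obeying \eqref{eq:wb}, with success probability at least $1-\nu$, on
$O(n\ell)+k$ qubits and in expected runtime
$O\big(n^3\ell\,\delta^{-2}\log(1/\epsilon)\log(n\ell/\nu)\big)$.
\end{theorem}

This implies Theorem~2 of \cite{CGA}, since
$\log(n\ell/\nu)=O(n^{0.075}\log(\ell/\nu))$.

\bigskip
\noindent{\bf Hopfield network}

An update of a Hopfield network overwrites one of its $n$ bits with a threshold
function of the others; the bias is minus the threshold. A simulation should
pass through the same sequence of configurations.

\begin{theorem}\label{thm:hop}
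Quantum neurons of error $\epsilon$ simulate $t$ updates of an $n$-neuron
Hopfield network obeying \eqref{eq:wb}, with success probability at least
$1-\nu$, on $n+k+1$ qubits and in expected runtime
$O\big(n^2t\,\delta^{-2}\log(1/\epsilon)\log(t/\nu)\big)$.
\end{theorem}

This implies Theorem~3 of \cite{CGA}. Both network theorems are proved in
Appendix~\ref{app:net}.

\bigskip
\noindent{\bf Discussion}

We close with three remarks, none of which is used in the proofs.
\begin{enumerate}
\item \textbf{\textit{The original argument.}} The new proof also repairs a
step. Appendix~A of \cite{CGA} asserts that, between $\pi/4$ and $3\pi/8$, each
iteration multiplies the distance from $\pi/4$ by at least
$q(3\pi/8)/(\pi/8)\approx3.567$. This cannot hold, as $q'(\pi/4)=2$. The chord
slope is $(q(3\pi/8)-\pi/4)/(\pi/8)\approx1.567$, and with it the exponent
$2.075$ would become about $5.87$. The same paper notes a cost $O(4^k)$ for a
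single input angle, but does not use it in its theorem. Together with the error
estimate in \eqref{eq:two}, that bound would give \eqref{eq:new} with an extra
factor $\log(1/\epsilon)$.

\item \textbf{\textit{Sharpness.}} Take an input with $|\theta|=\delta/2$, so
that $|\cos2\varphi|=\mu$, and any $k$ achieving error at most
$\epsilon\le1/2$. Then $|\cos2\varphi_k|\ge\cos1$, and \eqref{eq:error} forces
$2^k\artanh\mu\ge\ln\cot\epsilon$. As $\mu\le\sin1.4<1$, the exact formula
\eqref{eq:cost} gives
\[
T_k\ \ge\ \frac{\cos1\cdot\ln\cot\epsilon}{\mu\artanh\mu}
=\Omega\big((n/\delta)^2\log(1/\epsilon)\big).
\]
So \eqref{eq:new} is the true worst-case order for this circuit. We make no such
claim for other circuits.

\item \textbf{\textit{A classical counterpart.}} Formula \eqref{eq:cost} is also
the mean duration of the gambler's ruin problem \cite[Ch.~XIV]{Feller} that
starts at $0$, has step probabilities $\cos^2\varphi$ and $\sin^2\varphi$, and
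ends at $\pm2^k$. In that picture the cost bound in \eqref{eq:two} is distance
divided by drift.
\end{enumerate}

\newpage
\section*{SUPPLEMENTARY INFORMATION}

\subsection{Convergence of the map \texorpdfstring{$q$}{q}}\label{app:error}

Put $z=|\cos2\varphi|$ and $d_k=|\varphi_k-g(\varphi)|$. The map $q$ squares the
tangent, and hence also the cotangent, so
$\tan d_k=\min(\tan\varphi,\cot\varphi)^{2^k}$. This minimum equals
$\sqrt{(1-z)/(1+z)}=e^{-\artanh z}$. Therefore
\begin{equation}\label{eq:error}
d_k\le\tan d_k=e^{-2^k\artanh z}\le e^{-2^kz},
\end{equation}
which is the first estimate in \eqref{eq:two}.

\subsection{Runtime of the RUS circuits}\label{app:cost}

Fix an input $\ket{x}$. We show by induction that, whatever the state of the
target (possibly entangled with other qubits), $C_k^\pm$ halts almost surely,
applies $R(\pm\varphi_k)$ up to a global sign, leaves its ancillas in $\ket0$,
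and uses on average
\begin{equation}\label{eq:cost}
T_k=2^k\,\frac{\cos2\varphi_k}{\cos2\varphi}
\end{equation}
input rotations. This gives the second estimate in \eqref{eq:two}.

The case $k=0$ is the definition. For the inductive step put $c=\cos\varphi_k$,
$s=\sin\varphi_k$ and $p=c^4+s^4$, so that
$(c^2,s^2)=\sqrt p\,(\cos\varphi_{k+1},\sin\varphi_{k+1})$. In a trial of
$C_{k+1}^\pm$, the first two operations take $\ket0\ket\psi$ to
$c\ket0\ket\psi\pm s\ket1J\ket\psi$. Rotating the ancilla back gives
\begin{multline}\label{eq:trial}
\ket0(c^2\pm s^2J)\ket\psi-sc\ket1(1\mp J)\ket\psi\\
=\sqrt p\,\ket0R(\pm\varphi_{k+1})\ket\psi-\sqrt2\,sc\ket1R(\mp\pi/4)\ket\psi.
\end{multline}
Thus a trial applies the required rotation with probability $p>0$, and otherwise
the correction restores $\ket\psi$. The $r$-th trial takes place with
probability $(1-p)^{r-1}$ and then uses $2T_k$ input rotations on average.
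Summing over $r$ gives $T_{k+1}=2T_k/p$. Finally,
\begin{equation}\label{eq:key}
\cos2\varphi_k=c^2-s^2=c^4-s^4=p\cos2\varphi_{k+1},
\end{equation}
so $2T_k/p=2^{k+1}\cos2\varphi_{k+1}/\cos2\varphi$, completing the induction.

\subsection{Performance of the quantum neuron}\label{app:proof}

We now prove Theorem~\ref{thm:main}. By \eqref{eq:margin} and \eqref{eq:two},
the error is at most $e^{-2^k\mu}\le\epsilon$. Minimality of $k$ gives
$2^k\mu\le2\ln(1/\epsilon)$; for $k=0$ this holds because $\mu\le1<2\ln2$. Hence
\[
T_k\le\frac{2^k}{\mu}\le\frac{2\ln(1/\epsilon)}{\mu^2}
=O\big((n/\delta)^2\log(1/\epsilon)\big).
\]
The remaining operations, $O(1)$ per trial, change this by only a constant
factor. Indeed, a run with $N$ trials in all makes $2N$ subcircuit calls. At
most $N$ of these have a trial of their own, so at least $N$ are input
rotations.

Now let the input be $\sum_x\alpha_x\ket{x}$. The input register serves only as
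a control, so measuring it in the computational basis commutes with every step
and does not alter the distribution of the ancilla outcomes. These outcomes
determine the runtime. Its expectation is therefore the
$|\alpha_x|^2$-weighted average of the expectations just bounded. By linearity
the final state is
$\sum_x\alpha_xF_x\ket{x}\,R_y(2q^{\circ k}(\varphi(x)))\ket0$, where, as in
\cite{CGA}, the scalars $F_x$ depend on the outcomes. \hfill$\square$

\subsection{Feedforward and Hopfield networks}\label{app:net}

We use the majority vote of \cite{CGA}, one neuron at a time. Suppose that $M$
threshold evaluations, each with at most $n$ inputs, are to be made in sequence.
For each one, run the neuron an odd number $r$ of times, measure its output each
time, and write the majority bit into the appropriate qubit. The runs are
independent, and each is wrong with probability at most $\sin^2\epsilon\le1/4$.
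The majority is then wrong with probability at most
$2^r(\frac14\cdot\frac34)^{r/2}=(3/4)^{r/2}$, which is at most $\nu/M$ for a
suitable $r=O(\log(M/\nu))$. By the union bound, all stored bits are exactly
right with probability at least $1-\nu$. The expected runtime is $Mr$ times
\eqref{eq:new}, and the output qubit and the $k$ ancillas are reused throughout.
Taking $M\le n\ell$ proves Theorem~\ref{thm:ff}, and taking $M=t$ proves
Theorem~\ref{thm:hop}. \hfill$\square$

\end{document}
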